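# The Regret Exponent of Selecting Volatile Clients for Over-the-Air Aggregation Under Correlated Dropouts

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far bandit selection of volatile clients can be improved in over-the-air federated learning. The scheme of Shi et al. selects a fixed fraction $r$ of the $K$ clients and maximizes the number that finish local training. This number is a surrogate for the aggregation error, and the two can disagree when dropouts are correlated. We determine the regret exponent for the aggregation error itself, assuming oblivious dropouts, a constant power scaling factor, and batteries that do not run out. For horizons $T$ that are superpolynomial and subexponential in $K$, the minimax regret against the best fixed set of clients is $T^{\alpha(r)+o(1)}$, where $\alpha(r)=\max\{2/3,\,(2-2r)/(2-r)\}$. Thus no fixed ratio $r<1$ admits regret $\mathrm{poly}(K)\sqrt T$, and the exponent has a phase transition at $r=1/2$. The lower bound holds even when rounds are independent and identically distributed. It uses a coded client population in which adaptive selection is essentially no more informative than random sampling. The matching algorithm, which takes exponential time, combines exponential weights with an estimator from lossy population recovery.**

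***Index Terms*—Client selection, federated learning, minimax regret, over-the-air computation, population recovery, volatile client.**

## I. Introduction

### A. Background

In federated learning (FL) with over-the-air computation (AirComp), the selected clients transmit simultaneously and the channel adds their updates [2], [3]. If $s$ updates arrive, averaging reduces their sampling variance by a factor $s$ and the power of the channel noise by a factor $s^2$. The server does not fully control $s$, because a *volatile* client may drop out after being selected [4].

Shi, Lin, Wang, Li, and Zomaya [1] treat this as an adversarial bandit problem. They replace the training objective by the total number of completed updates. Their algorithm DCSE then applies a variant of Exp3 [5] to select a fraction $r$ of the clients that still have energy.

When every client has enough energy, their bound [1, Eq. (33)] on the regret divided by $K$ is $\lambda_0rT+(\ln K)/\lambda_0$, with learning rate $\lambda_0$. Its minimum is $2\sqrt{rT\ln K}$. The smaller expression in [1, Eq. (34)] does not follow from it, so we read the result as a $\sqrt T$ guarantee. This order is known to be optimal for linear objectives [6].

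### B. Motivation

The remaining room for improvement lies in the objective. If dropouts are independent and stationary, the most reliable clients are best for both the count and the error. With correlated failures [7], this is no longer true.

For example, suppose that $m$ clients may be selected from two groups of size $m$. The first group finishes together with probability $3/4$ and otherwise fails together. In the second, a random half always finishes. Maximizing the count selects the first group and leaves a quarter of the rounds empty, whereas the second group always has error $O(1/m)$.

We therefore ask whether the guarantee of [1] survives when the count is replaced by the aggregation error. We show that it does not, and that the selection ratio determines what replaces it. Define

$$
\alpha(r)=\max\Big\{\frac23,\ \frac{2-2r}{2-r}\Big\}. \tag{1}
$$

Our contributions are listed below. They assume a fixed $r\in(0,1)$, oblivious dropouts, constant power scaling, and sufficient batteries. In the first two, $\varepsilon>0$ is arbitrary, $T\ge C$, and $K\ge C\ln T$, where $C$ is independent of $K$ and $T$.

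- We prove that every selection policy has worst-case regret at least $T^{\alpha(r)-\varepsilon}/(CK^2)$. The main new tool is a coded block of clients that defeats every observation pattern the server can choose.
- We give a policy with regret at most $CK^{1/3}T^{\alpha(r)+\varepsilon}$.
- We conclude that the minimax regret is $T^{\alpha(r)+o(1)}$ whenever $\ln K=o(\ln T)$ and $\ln T=o(K)$. Raising the selection ratio improves the exponent up to $r=1/2$ and not beyond.

## II. Related Works

Our problem is a combinatorial bandit, and its solution draws on estimation from erased data. We review the two subjects in turn.

### A. Client Selection and Combinatorial Bandits

The methods of [1], [4] maximize a linear reward under semi-bandit feedback. For such rewards, choosing $m$ of $K$ arms admits regret $O(\sqrt{mKT})$ [6].

The closest bandit results concern nonlinear rewards. Simchowitz, Jamieson, and Recht [8] hide the best subset in high-order correlations among Bernoulli arms, and our product perturbation follows this idea. Chen, Han, and Wang [9] show that a non-polynomial function of the selected sum has minimax regret of order $\min\{T,\sqrt{K^mT}\}$ under bandit feedback. Their lower bound has an unspecified dependence on $m$, and their upper bound is trivial when $m=\lceil rK\rceil$ and $T=e^{o(K)}$. We determine the exponent in this proportional regime, with semi-bandit feedback. To our knowledge, it was not previously known.

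### B. Population Recovery and Partial Monitoring

Lossy population recovery [10], [11] estimates a distribution on binary strings when each bit is revealed independently with probability $r$. Polyanskiy, Suresh, and Wu [12] show that accuracy $\delta$ takes $\delta^{-2\max\{1,(1-r)/r\}}$ samples, up to logarithmic factors. Related bounds were found independently in [13]. The threshold $1/2$ and the complex-analytic methods in our Lemmas 1 and 5 come from this literature.

Those lower bounds do not apply to client selection. The server chooses the erasure pattern adaptively, and it can observe any set of interest without erasures. Our construction shows that these freedoms do not improve the exponent.

The trade-off between costly informative actions and cheap uninformative ones is standard in partial monitoring [14]. Lattimore [15] constructs games with infinitely many outcomes that realize every exponent in $[1/2,1]$. Here a continuum of exponents arises from one loss function by varying the selection ratio.

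## III. System Model

### A. System Overview

There are $K$ clients and $T$ rounds. Fix $r\in(0,1)$ and let $m=\lceil rK\rceil$. A *cohort* is a set of at most $m$ clients, and $[n]=\{1,\dots,n\}$. Round $t$ has three steps.

- *Client selection:* The server chooses a cohort $A_t$, using past observations and private randomness.
- *Local training:* Let $X_t\subseteq[K]$ be the set of *active* clients, which finish if selected. The server observes $A'_t=A_t\cap X_t$ and nothing else about $X_t$.
- *Aggregation:* The clients in $A'_t$ transmit simultaneously.

**TABLE I: List of Symbols**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $r$ | selection ratio | $X_t$ | active clients |
| $m$ | largest cohort size | $\ell(s)$ | error with $s$ updates |
| $A_t$ | selected cohort | $R^*(K,T)$ | minimax regret |

### B. Aggregation Error

With $s=|A'_t|\ge1$ and power scaling factor $\sigma$, the server obtains [1, Eq. (8)]

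$$
\bar{\mathbf w}_t=\frac1s\sum_{k\in A'_t}\mathbf w_{k,t}+\frac{\mathbf n_t}{s\sqrt\sigma}.
$$

The channel noise $\mathbf n_t$ contributes a mean squared error proportional to $1/s^2$. Independent sampling errors of equal variance contribute a term proportional to $1/s$. After normalization, the loss is

$$
\ell(s)=\frac{1-\omega}{s}+\frac{\omega}{s^2}\quad(s\ge1),\qquad \ell(0)=\ell_0, \tag{2}
$$

where $\omega\in[0,1]$, and $\ell_0>1$ is any fixed penalty for an empty round. The case $\omega=1$ is the pure channel error. We will use the representation

$$
\ell(s+1)=\int_0^1z^s\lambda(z)\,dz,\qquad \lambda(z)=1-\omega+\omega\ln(1/z). \tag{3}
$$

Here $\lambda$ is a probability density, and $\int_0^x\lambda\ge x$ for $x\in[0,1]$.

## IV. Problem Formulation

We make the following assumptions throughout.

*Assumption 1:* The sets $X_1,\dots,X_T$ are arbitrary and are fixed before the first round.

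*Assumption 2:* No battery runs out, so energy use is limited only by the constraint $|A_t|\le m$.

*Assumption 3:* The power scaling factor is constant, and the loss in round $t$ is $\ell(|A'_t|)$, with $\ell$ given by (2).

Assumption 1 is the adversarial model of [1], and Assumption 2 is the favorable case discussed after [1, Theorem 2].

*Definition 1:* The regret of a policy is

$$
R_T=\mathbb E\sum_{t=1}^T\ell(|A_t\cap X_t|)-\min_{|A|\le m}\sum_{t=1}^T\ell(|A\cap X_t|).
$$

The minimax regret $R^*(K,T)$ is the infimum over policies of the maximum of $R_T$ over $X_1,\dots,X_T$.

A tight lower bound faces two difficulties.

- *Adaptive observation:* The server can inspect any suspected cohort in full. The best cohort must be hidden among many that overlap heavily.
- *Unintended cohorts:* Correlations introduced to hide the best cohort may make some unrelated cohort better.

Sections V-B and V-C address these difficulties in that order.

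## V. Lower Bound Analysis

For a random variable $W\in[-1,1]$ and an observation $O$, write

$$
\mathcal I(W;O)=\mathbb E\big[(\mathbb E[W\mid O])^2\big]\le1 .
$$

By Jensen's inequality, $\mathcal I$ cannot increase when $O$ is processed using independent randomness.

### A. A Signal That Partial Observation Destroys

Fix an integer $\kappa\ge1$ and a real $\beta\ge2$. Let $q=\kappa/(\kappa+1)$, and let $S$ be geometric, with $\Pr(S=s)=(1-q)q^s$ for $s\ge0$. Put

$$
\varphi(u)=\frac{q(1-u)}{1-q(1-u)},\qquad \Psi(u)=ue^{-2\beta\varphi(u)},\qquad \beta'=\beta+4+\ln(12(\kappa+1)).
$$

On $[0,1]$, the function $\varphi$ is convex and decreasing, with $\varphi(0)=\kappa$. Let $\Lambda$ be a Lipschitz constant of $\Psi$ on $[0,1]$.

*Lemma 1:* There is a function $h:\{0,1,\dots\}\to[-1,1]$ with the following properties.

1. $\mathbb Eh(S)=0$.
2. $\mathbb E[h(S)z^S]\ge2e^{-\beta'}$ for $0\le z\le1/\beta$.
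3. If $S^{(u)}$ has law $\mathrm{Bin}(S,u)$ given $S$, then $\mathcal I(h(S);S^{(u)})\le\Psi(u)$.

*Proof:* The function $\Gamma(z)=\exp(-\beta\frac{1+z}{1-z})$ is analytic and bounded by $1$ in the open unit disk. Its Taylor coefficients are therefore in $[-1,1]$. Let

$$
G(z)=\tfrac{1-q}{3}(1-z)\Gamma(qz).
$$

Since $q\ge1/2$, the coefficient of $z^s$ in $G$ has absolute value at most $(1-q)q^s$. Hence $G(z)=\mathbb E[h(S)z^S]$ for some $h$ with $|h|\le1$. Part 1 is the identity $G(1)=0$. For $0\le z\le1/\beta$, we have $1-z\ge1/2$ and $\Gamma(qz)\ge e^{-\beta-4}$, which gives part 2.

Part 3 follows from part 1 if $u=0$, so let $u>0$. Put $c=q(1-u)$ and $q_u=qu/(1-c)<1$. Generating functions show that $\Pr(S^{(u)}=k)=(1-q_u)q_u^k$, with $1-q_u\ge1-q$. They also show that $\mathbb E[h(S)\mathbf 1\{S^{(u)}=k\}]$ is the coefficient of $x^k$ in $G(1-u+ux)$.

Let $|x|\le q_u^{-1/2}$ and $z=1-u+ux$. Then

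$$
|qz-c|\le\sqrt{qu(1-c)}<1-c,\qquad |1-z|\le u+\sqrt{2u}\le3\sqrt u .
$$

The map $y\mapsto\frac{1+y}{1-y}$ sends the disk $|y-c|<1-c$ to the half-plane with real part greater than $c/(1-c)=\varphi(u)$. Thus $G$ is analytic at $z$, and $|G(z)|^2\le(1-q)^2\Psi(u)$. Parseval's identity on the circle $|x|=q_u^{-1/2}$ gives

$$
\mathcal I(h(S);S^{(u)})=\sum_k\frac{\big(\mathbb E[h(S)\mathbf 1\{S^{(u)}=k\}]\big)^2}{(1-q_u)q_u^k}\le\frac{(1-q)^2}{1-q_u}\Psi(u)\le\Psi(u).\qquad\blacksquare
$$

Throw $S$ balls independently and uniformly into $n$ bins. Let $\tilde S$ be the number of occupied bins, and put $G_n(z)=\mathbb E[h(S)z^{\tilde S}]$. A collision has probability at most $\mathbb E[S(S-1)]/(2n)=\kappa^2/n$. Consequently,

$$
G_n(z)\ge e^{-\beta'}\qquad\text{if } 0\le z\le1/\beta\text{ and } n\ge\kappa^2e^{\beta'}. \tag{4}
$$

### B. Plain and Coded Blocks

A *plain block* consists of $n$ clients. Its active set $X$ is the set of clients hit by $S$ uniformly thrown balls. Suppose that $B$ contains a fraction $u$ of the block. Then $X\cap B$ can be generated from the number of balls landing in $B$, so

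$$
\mathcal I(h(S);X\cap B)\le\Psi(u). \tag{5}
$$

A *coded block* offers $M$ candidate sets, and we want (5) to hold approximately on average over them. Disjoint candidates would fail, since the server could observe a fraction $u$ of them completely. We use coordinate sets of a product space, as in the long code [16].

Let $N,M,D$ be positive integers, $Q=N+\kappa$, and $\Omega=[D]\times[Q]^M$. The clients of the block are the pairs $(i,y)$ with $i\in[N]$ and $y=(y_0,\dots,y_M)\in\Omega$. For $a\in[M]$, the *candidate*

$$
C_a=\{(i,y):y_a\le\kappa\}
$$

contains a fraction $u_0=\kappa/Q$ of the block. The active set is drawn as follows, with fresh randomness for each choice.

1. For each $a\in[M]$, draw a copy $S_a$ of $S$ and throw $S_a$ balls into $[N]$. Let $H_a$ be the set of occupied bins.
2. Draw $Y^i_a$ uniformly from $[\kappa]$ if $i\in H_a$, and from $[Q]\setminus[\kappa]$ otherwise. Draw $Y^i_0$ uniformly from $[D]$.
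3. Set $X=\{(i,Y^i):i\in[N]\}$.

Then $|X\cap C_a|=|H_a|$. Moreover, $\Pr(i\in H_a)=1-\mathbb E(1-1/N)^S=\kappa/Q$, so each $Y^i$ is uniform on $\Omega$.

*Lemma 2:* For every $D$ and every set $B$ containing a fraction $u$ of a coded block,

$$
\frac1M\sum_{a=1}^M\mathcal I(h(S_a);X\cap B)\le\Psi(u)+\Lambda\sqrt{\frac{\kappa+1}N}+\frac{3\cdot2^N}{\sqrt M}. \tag{6}
$$

*Proof:* Let $J=\{i:(i,Y^i)\in B\}$, and write $Y^I=(Y^i)_{i\in I}$. Observing $X\cap B$ is equivalent to observing $(J,Y^J)$.

For a fixed $I\subseteq[N]$, put $h_{a,I}=\mathbb E[h(S_a)\mid Y^I]$. Different coordinates are independent, so $h_{a,I}$ depends only on $(Y^i_a)_{i\in I}$. That vector can be generated from the number of balls of coordinate $a$ landing in $I$. Thus $h_{1,I},\dots,h_{M,I}$ are independent, and Lemma 1 gives

$$
\mathbb Eh_{a,I}^2\le\Psi(|I|/N). \tag{7}
$$

*Step 1: The set $J$ adds little information about most coordinates.* Define

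$$
v_I=\Pr(J=I\mid Y^I),\qquad e_{a,I}=\mathbb E\big[(h(S_a)-h_{a,I})\mathbf 1\{J=I\}\mid Y^I\big].
$$

On the event $J=I$, we have $\mathbb E[h(S_a)\mid J,Y^J]=h_{a,I}+e_{a,I}/v_I$. Given $Y^I$, the variables $h(S_a)-h_{a,I}$ are independent and centered, with variance at most $1$. Bessel's inequality therefore gives $\sum_ae_{a,I}^2\le v_I$. Hence

$$
\sum_a\mathbb E\big(\mathbb E[h(S_a)\mid J,Y^J]-h_{a,J}\big)^2=\sum_I\mathbb E\Big[\mathbf 1\{v_I>0\}\frac{\sum_ae_{a,I}^2}{v_I}\Big]\le2^N .
$$

Since $|x^2-y^2|\le2|x-y|$ on $[-1,1]$, the Cauchy–Schwarz inequality bounds the left side of (6) by

$$
\mathbb E\Big[\frac1M\sum_ah_{a,J}^2\Big]+2\sqrt{2^N/M}.
$$

*Step 2: Only the size of $J$ matters.* For fixed $I$, the average $\frac1M\sum_ah_{a,I}^2$ has expected absolute deviation at most $1/\sqrt M$ from its mean. Summing these deviations over $I$ and using (7), we obtain

$$
\mathbb E\Big[\frac1M\sum_ah_{a,J}^2\Big]\le\mathbb E\Psi(|J|/N)+\frac{2^N}{\sqrt M}.
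$$

*Step 3: The size of $J$ concentrates.* Each $Y^i$ is uniform, so $\mathbb E|J|=uN$. For $i\ne j$, we have $\Pr(i,j\notin H_a)=N/(N+2\kappa)$. The indicators of $i\in H_a$ and $j\in H_a$ therefore have correlation $\varrho=\kappa/(N+2\kappa)$.

We now tensorize this correlation, as in [17]. The operator $F\mapsto\mathbb E[F(Y^j)\mid Y^i=\cdot\,]$ on $L^2(\Omega)$ is a tensor product over coordinates. Its factor for $a\ge1$ has eigenvalue $1$ on constants and $\varrho$ on the centered indicator of $[\kappa]$, and it vanishes on their orthogonal complement. Its factor for coordinate $0$ is the projection onto constants. The operator thus has norm at most $\varrho$ on centered functions.

It follows that $\mathrm{Cov}(\mathbf 1\{i\in J\},\mathbf 1\{j\in J\})\le\varrho$ and $\mathrm{Var}(|J|/N)\le(\kappa+1)/N$. Hence $\mathbb E\Psi(|J|/N)\le\Psi(u)+\Lambda\sqrt{(\kappa+1)/N}$. The three steps give (6). ■

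### C. Making the Candidates the Only Good Choices

Write $f(s)=\ell(s+1)$. The next lemma supplies a second distribution on a coded block. Under it, the candidates are exactly the optimal subsets once each selected client is charged a price.

*Lemma 3:* Given $\kappa,N,M$, there are $\pi,\xi>0$ such that, for every $D$, some random subset $X$ of the coded block has the following property. The function

$$
B\mapsto\mathbb Ef(|B\cap X|)+\pi|B|/D \tag{8}
$$

takes a common value on the candidates and is larger by at least $\xi/D$ on every other subset.

*Proof:* Group the $D$ clients that differ only in $y_0$ into a *cell*, and let $U$ be the set of cells. Every candidate consists of $j_0=u_0|U|$ cells.

First let $D=1$. If $Z$ is a uniformly random subset of $U$, then $\mathbb Ef(|B\cap Z|)=\bar f(|B|)$, where

$$
\bar f(j)=\int_0^1\Big(\frac{1+z}2\Big)^j\lambda(z)\,dz.
$$

This sequence is strictly convex and strictly decreasing. With $\pi=(\bar f(j_0-1)-\bar f(j_0+1))/2>0$, the sequence $\bar f(j)+\pi j$ is minimized at $j_0$.

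Expanding $z^s=(1+(z-1))^s$ in (3) gives

$$
f(|B\cap Z|)=\sum_{V\subseteq Z}d_{|V|}\mathbf 1\{V\subseteq B\},\qquad d_k=\int_0^1(z-1)^k\lambda(z)\,dz\ne0 .
$$

This system is triangular under inclusion. Hence the functions $B\mapsto f(|B\cap Z|)$, for $Z\subseteq U$, span all functions on subsets of $U$. The function for $Z=\emptyset$ is constant. We can therefore find coefficients with $\sum_Zc_Z=0$ and

$$
\sum_Zc_Zf(|B\cap Z|)=\text{const}-\mathbf 1\{B\text{ is a candidate}\}.
$$

For small $\xi>0$, the numbers $2^{-|U|}+\xi c_Z$ form a probability distribution. Under it, (8) equals

$$
\Phi(B)=\text{const}+\bar f(|B|)+\pi|B|-\xi\mathbf 1\{B\text{ is a candidate}\},
$$

which proves the case $D=1$.

For general $D$, draw $Z$ from this distribution. Independently choose a uniform representative of each cell, and let $X$ contain the representatives of the cells in $Z$. Let $\hat B$ be the set of cells whose representative lies in $B$. Then (8) equals $\mathbb E\Phi(\hat B)$, which settles the case where $B$ is a union of cells.

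If $B$ splits a cell, condition on all other representatives. The split cell is in $\hat B$, and is absent from $\hat B$, each with probability at least $1/D$. At most one of these outcomes gives $|\hat B|=j_0$. Thus $\hat B$ is a non-candidate with probability at least $1/D$. ■

### D. The Hard Instances

*Parameters.* Fix $\kappa$, $\beta$, a slack $\eta\in(0,(1-r)/2)$, and $\chi>0$. Put $r_+=r/(1-2\eta)<1$. Choose $\zeta>0$ with

$$
\zeta\le e^{-2\beta\kappa},\qquad(2\zeta)^{(1-r)\chi}\le e^{-2}. \tag{9}
$$

Choose $N$, and then $M\ge4$, so large that $N\ge\kappa^2e^{\beta'}$, that $u_0\le\min\{\zeta,r\eta/2\}$, and that the two error terms in (6) sum to at most $\zeta$. None of these choices depends on $K$ or $T$.

Define the even integers

$$
L=2\lceil(\chi\ln T)/2\rceil,\qquad L_1=2\lfloor rL/2\rfloor,\qquad L_2=L-L_1 .
$$

Let $n=DNQ^M$ be the largest multiple of $NQ^M$ not exceeding $(1-\eta)K/L$. If $T\ge C$ and $K\ge C\ln T$ for large $C$, then both $L$ and $K/L$ are large. In that case $D\ge1$ and

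$$
m\le r_+Ln,\qquad 1+L_1n+L_2u_0n\le m,\qquad m+L_2n\le K. \tag{10}
$$

The first inequality holds because $m/(Ln)\to r/(1-\eta)$. The second follows from $L_1n+L_2u_0n\le rK-r\eta K/2$. The third follows from $L_2n\le(1-r)(1-\eta)K+2K/L$.

*Clients.* By (10), we can divide the clients into:

- one *beacon*;
- $m-1-L_2u_0n$ *anchors*, of which $L_1n$ form $L_1$ plain blocks of size $n$;
- $L_2$ coded blocks of size $n$;
- the remaining *idle* clients.

For $\mathbf a\in[M]^{L_2}$, let $A(\mathbf a)$ consist of the beacon, all anchors, and candidate $a_j$ of each coded block $j$. These cohorts have size $m$ and are called *regular*. All other cohorts are *irregular*.

*The law $P_0$.* The beacon is always active. Each round has one of the following types, and clients not mentioned are inactive.

- *Block round:* For each coded block, with probability $w$, that block follows the distribution of Lemma 3.
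- *Anchor round:* For each anchor, with probability $2w\pi/(D(1-\ell(2)))$, that anchor is active.
- *Signal round:* With probability $\theta=w\min\{\xi,\pi\}/(2K)$, all $L$ blocks draw their active sets independently as in Section V-B.
- *Quiet round:* With the remaining probability, only the beacon is active.

Take $w=c_0/K$, with the constant $c_0$ so small that the first three types have total probability at most $(\ell_0-1)/(2\ell_0)$. Then $\theta$ is a positive constant times $K^{-2}$.

*The laws $P_{\mathbf a}$.* Let $W_{\mathbf a}$ be the product of $h(S)$ over the plain blocks and of $h(S_{a_j})$ over the coded blocks $j$, each block using its own variables. Then $|W_{\mathbf a}|\le1$ and $\mathbb EW_{\mathbf a}=0$. For $\delta\in(0,1/2]$, obtain $P_{\mathbf a}$ from $P_0$ by multiplying the law of the variables in a signal round by $1-\delta W_{\mathbf a}$.

*Lemma 4:* Put

$$
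\Delta=\frac{\theta\delta e^{-\beta'L}}{\beta},\qquad \iota=\delta^2\min\big\{1,\ (2e^{-2\beta\varphi(r_+)})^L\big\}.
$$

1. Under $P_0$ and every $P_{\mathbf a}$, each irregular cohort has expected loss at least $\theta$ above that of each regular cohort.
2. Under $P_0$, all regular cohorts have equal expected loss. Under $P_{\mathbf a}$, every cohort other than $A(\mathbf a)$ has expected loss at least $\Delta$ above that of $A(\mathbf a)$.
3. Let $P^A$ denote the law of $X\cap A$ under $P$. The average of $\mathrm{KL}(P_0^A\|P_{\mathbf a}^A)$ over $\mathbf a$ is at most $\iota$ for every cohort $A$, and at most $T^{-2}$ if $A$ is regular.

*Proof:* 1) A cohort with the beacon always has loss at most $1$. A cohort without it loses $\ell_0$ in quiet rounds, so its expected loss is at least $(\ell_0+1)/2\ge1+\theta$.

Now let $A$ contain the beacon, and let $B_j$ be its part in coded block $j$. Add $w\pi|A|/D$ to the expected loss contributed by block and anchor rounds. Up to a constant, the result is

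$$
w\sum_j\Big(\mathbb Ef(|B_j\cap X|)+\frac{\pi|B_j|}D\Big)+\frac{w\pi}D\big(\#\text{idle clients in }A-\#\text{anchors in }A\big).
$$

By Lemma 3, this is constant on regular cohorts. It is larger on irregular ones by at least $w\min\{\xi,\pi\}/D\ge2\theta$. Regular cohorts have the largest allowed size, so removing the added term cannot reduce this difference. Quiet rounds do not affect the difference, and signal rounds change it by at most $\theta$.

2) In a signal round, the loss of $A(\mathbf a')$ is $\int_0^1z^s\lambda(z)\,dz$, where $s$ is the sum of its active counts in the $L$ blocks. Under $P_0$, the law of $s$ does not depend on $\mathbf a'$. Together with the calculation in part 1, this shows that regular cohorts tie.

Passing to $P_{\mathbf a}$ lowers the expected loss by

$$
\theta\delta\int_0^1\mathbb E[W_{\mathbf a}z^s]\lambda(z)\,dz,
$$

where the expectation refers to an unperturbed signal round and factors over blocks. If $a'_j\ne a_j$, the factor for coded block $j$ is zero, because $h(S_{a_j})$ is centered and independent of $H_{a'_j}$.

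If $\mathbf a'=\mathbf a$, the expectation is $G_n(z)^{L_1}G_N(z)^{L_2}$. This is nonnegative because $L_1$ and $L_2$ are even. By (4), it is at least $e^{-\beta'L}$ on $[0,1/\beta]$, so the loss decreases by at least $\Delta$. Irregular cohorts are covered by part 1, since $\Delta\le\theta$.

3) Reveal the type of the round, which can only increase the divergence. Only signal rounds then contribute. In such a round, the likelihood ratio of $X\cap A$ is $1-\delta\,\mathbb E[W_{\mathbf a}\mid X\cap A]$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,

$$
\mathrm{KL}(P_0^A\|P_{\mathbf a}^A)\le\delta^2\,\mathcal I(W_{\mathbf a};X\cap A).
$$

The blocks are independent, so $\mathcal I(W_{\mathbf a};X\cap A)$ factors over blocks, as does its average over $\mathbf a$. Let $u_j$ be the fraction of block $j\in[L]$ contained in $A$. By (5), (6), and (9), the factor for that block is at most

$$
\min\{1,\Psi(u_j)+\zeta\}\le\min\{1,2e^{-2\beta\varphi(u_j)}\}.
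$$

By (10), $\sum_ju_j\le r_+L$. Convexity and monotonicity give $\sum_j\varphi(u_j)\ge L\varphi(r_+)$, which proves the bound $\iota$.

If $A$ is regular, every coded block has $u_j=u_0\le\zeta$ and contributes a factor at most $2\zeta$. Since $L_2\ge(1-r)\chi\ln T$, condition (9) gives $(2\zeta)^{L_2}\le T^{-2}$. ■

### E. The Lower Bound

*Theorem 1:* Under Assumptions 1 to 3, for every $\varepsilon>0$ there is $C=C(r,\omega,\ell_0,\varepsilon)$ such that, for all $T\ge C$ and $K\ge C\ln T$,

$$
R^*(K,T)\ge\frac{T^{\alpha(r)-\varepsilon}}{CK^2}.
$$

The same bound holds for the expected regret when $X_1,\dots,X_T$ are drawn independently from a common unknown law.

*Proof:* Fix a policy and take $T\ge16$. Draw the rounds independently from $P_0$ or from some $P_{\mathbf a}$. The worst-case regret is at least the expected regret under any such law. This in turn is at least the expected excess loss over the cohort with the smallest mean loss.

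Let $n_0$ be the expected number of irregular selections under $P_0$. If $n_0\ge1/(16\iota)$, then Lemma 4 gives regret at least $\theta/(16\iota)$ under $P_0$.

Otherwise, apply the chain rule and Lemma 4 to the divergence between the laws of the full history under $P_0$ and $P_{\mathbf a}$. Its average over $\mathbf a$ is at most $n_0\iota+T\cdot T^{-2}\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $P_0$, the expected fraction of rounds that select $A(\mathbf a)$ has average at most $M^{-L_2}\le1/4$ over $\mathbf a$. Hence, for some $\mathbf a$, this fraction is at most $1/2$ under $P_{\mathbf a}$, and the regret is at least $\Delta T/2$. Combining the two cases,

$$
R^*(K,T)\ge\theta\min\Big\{\frac1{16\iota},\ \frac{\delta e^{-\beta'L}T}{2\beta}\Big\}. \tag{11}
$$

It remains to choose the parameters. Note that $\chi\ln T\le L\le\chi\ln T+2$.

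*Case $r\ge1/2$.* Take $\kappa=1$, $\beta=2$, any admissible $\eta$, $\chi=\varepsilon/\beta'$, and $\delta=T^{-1/3}$. Then $\iota\le T^{-2/3}$ and $e^{-\beta'L}\ge e^{-2\beta'}T^{-\varepsilon}$. The minimum in (11) is $\Omega(T^{2/3-\varepsilon})$.

*Case $r<1/2$.* Put $\gamma=(2\beta\varphi(r_+)-\ln2)/\beta'$. Taking $\eta$ small, then $\kappa$ large, and then $\beta$ large makes $\gamma$ arbitrarily close to $2(1-r)/r$. We can thus ensure that $\gamma>0$ and $\gamma/(\gamma+1)\ge\alpha(r)-\varepsilon$. Take $\delta=1/2$ and $\chi=1/((\gamma+1)\beta')$. Then

$$
\iota\le e^{-\gamma\beta'L}\le T^{-\gamma/(\gamma+1)},\qquad e^{-\beta'L}T\ge e^{-2\beta'}T^{\gamma/(\gamma+1)}.
$$

The minimum in (11) is $\Omega(T^{\alpha(r)-\varepsilon})$.

In both cases $\theta=\Omega(K^{-2})$, which completes the proof. ■

## VI. Solution and Algorithm

### A. Estimating the Error of Every Cohort

Suppose that each client is sampled independently with probability $\rho$. If a cohort has $s$ active clients, the number of them sampled is $\mathrm{Bin}(s,\rho)$. The following lemma, which adapts the method of [11], [12] to the loss (2), lets one sample estimate the losses of all cohorts.

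*Lemma 5:* Let $\rho\in(0,1)$, $b_0=\max\{1,(1-\rho)/\rho\}$, and $b>b_0$. There is $C_1\ge1$ such that, for every $m$ and every $\nu\in(0,1]$, some $g:\{0,\dots,m\}\to\mathbb R$ satisfies

$$
\|g\|_\infty\le C_1\nu^{1-b},\qquad\max_{0\le s\le m}\big|\mathbb Eg(\mathrm{Bin}(s,\rho))-\ell(s)\big|\le C_1\nu .
$$

*Proof:* Linear programming duality [12, Eqs. (16)–(20)] gives

$$
\min_g\Big\{\max_s\big|\mathbb Eg(\mathrm{Bin}(s,\rho))-\ell(s)\big|+\nu^b\|g\|_\infty\Big\}=\max_y\sum_{s=0}^my_s\ell(s),
$$

where $y$ ranges over real vectors with $\|y\|_1\le1$ and $\|\sum_sy_s\mathrm{Bin}(s,\rho)\|_1\le\nu^b$. It suffices to bound the right side by $C_1\nu$.

For such a vector, let $F(z)=\sum_sy_sz^s$. The constraints imply $|F(x)|\le1$ and $|F(1-\rho+\rho x)|\le\nu^b$ for $|x|\le1$. In the variable $\tau=(1+z)/(1-z)$, this gives $|F|\le1$ for $\operatorname{Re}\tau\ge0$ and $|F|\le\nu^b$ for $\operatorname{Re}\tau\ge b_0$.

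Hadamard's three-lines theorem yields $|F|\le\nu^{b\operatorname{Re}\tau/b_0}$ for $0\le\operatorname{Re}\tau\le b_0$. Hence $|F|\le\nu$ whenever $\operatorname{Re}\tau\ge b_0/b$. In the $z$-plane, this region contains $[0,1)$ and the disk $|z|\le z_0$, where $z_0=(b-b_0)/(b+b_0)$.

Therefore $|(F(z)-F(0))/z|\le2\nu/z_0$ on $(0,1)$. This follows from the maximum principle for $z\le z_0$, and directly for $z>z_0$. By (3),

$$
\sum_sy_s\ell(s)=\ell_0F(0)+\int_0^1\frac{F(z)-F(0)}z\lambda(z)\,dz\le\Big(\ell_0+\frac2{z_0}\Big)\nu .\qquad\blacksquare
$$

### B. Algorithm

Algorithm 1 uses this estimator in exponential weights with separate exploration rounds, as in [14].

**Algorithm 1: Client Selection by Population Recovery.**

**Input:** $K\le T$, a sampling rate $\rho\in(0,r)$, and $b>\max\{1,(1-\rho)/\rho\}$.
**Output:** the cohorts $A_1,\dots,A_T$.

1. Set $\nu=(K/T)^{1/(2b+1)}$ and obtain $g$ from Lemma 5. Set $g_{\max}=C_1\nu^{1-b}$ and $\mu=\nu^2/g_{\max}^2$.
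2. For $t=1,\dots,T$, define a distribution on cohorts of size $m$ by $p_t(A)\propto\exp(-\mu\sum_{t'<t}\hat\ell_{t'}(A))$, and perform one of the following steps.
   - With probability $1-\nu$, select $A_t\sim p_t$ and set $\hat\ell_t\equiv0$.
   - With probability $\nu$, form $B_t$ by including each client independently with probability $\rho$. If $|B_t|\le m$, select $B_t$ and set $\hat\ell_t(A)=g(|A\cap B_t\cap X_t|)/\nu$ for all $A$. Otherwise, select nobody and set $\hat\ell_t\equiv0$.

### C. Theoretical Analysis

*Theorem 2:* Under Assumptions 1 to 3, for every $\varepsilon>0$ there is $C=C(r,\ell_0,\varepsilon)$ such that, whenever $K\ge C\ln T$,

$$
R^*(K,T)\le CK^{1/3}T^{\alpha(r)+\varepsilon}.
$$

For $K\le T$, Algorithm 1 with suitable $\rho$ and $b$ attains this bound.

*Proof:* If $K>T$, every policy has $R_T\le\ell_0T\le\ell_0K^{1/3}T^{2/3}$. So let $K\le T$. We have $\alpha(r)=2b_*/(2b_*+1)$ with $b_*=\max\{1,(1-r)/r\}$. We can therefore choose admissible $\rho$ and $b$ with $2b/(2b+1)\le\alpha(r)+\varepsilon$.

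For $C\ge1/(4(r-\rho)^2)$, Hoeffding's inequality gives

$$
\Pr(|B_t|>m)\le e^{-2(r-\rho)^2K}\le T^{-1/2}\le\nu^b .
$$

Conditionally on the past, Lemma 5 then gives, for every $A$,

$$
\big|\mathbb E\hat\ell_t(A)-\ell(|A\cap X_t|)\big|\le C_1\nu+g_{\max}\nu^b=2C_1\nu,\qquad\mathbb E\hat\ell_t(A)^2\le g_{\max}^2/\nu .
$$

Also, $\mu|\hat\ell_t(A)|\le\nu/g_{\max}\le1$, and there are at most $e^K$ cohorts. The standard potential argument for exponential weights, using $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives for every $A$ of size $m$

$$
\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(A)\le\frac K\mu+\mu\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle .
$$

Since $\ell$ is decreasing, some best fixed cohort has size $m$. Apply the inequality to it and take expectations. Exploration rounds cost at most $\ell_0\nu T$, and the bias costs at most $4C_1\nu T$. Hence

$$
R_T\le(\ell_0+4C_1+1)\nu T+C_1^2K\nu^{-2b}=(\ell_0+4C_1+1+C_1^2)\,K^{\frac1{2b+1}}T^{\frac{2b}{2b+1}} .
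$$

As $b>1$, the exponent of $K$ is below $1/3$. ■

*Corollary 1:* Under Assumptions 1 to 3, fix $r$, $\omega$, and $\ell_0$. If $K,T\to\infty$ with $\ln K=o(\ln T)$ and $\ln T=o(K)$, then

$$
R^*(K,T)=T^{\alpha(r)+o(1)}.
$$

*Proof:* For each $\varepsilon>0$, the hypotheses of both theorems eventually hold, and $K=T^{o(1)}$. ■

## VII. Discussion

Table II evaluates (1). It includes the ratios $0.3$ and $0.4$ that appear in the simulations of [1].

**TABLE II: Regret Exponents in the Regime of Corollary 1**

| Selection ratio $r$ | 0.1 | 0.2 | 0.3 | 0.4 | $[0.5,1)$ |
|---|---|---|---|---|---|
| Number of completed updates | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Aggregation error | 18/19 | 8/9 | 14/17 | 3/4 | 2/3 |

The scope of these results is as follows.

- *Horizon:* Some upper limit on $T$ is necessary. For fixed $K$, running Exp3 over all cohorts gives regret of order $\sqrt T$ with a factor exponential in $K$. Taking $K=\lceil C\ln T\rceil$ in Theorem 1 shows that this factor cannot be made polynomial.
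- *Constants:* The constant in Theorem 1 is very large. The theorem limits worst-case guarantees and does not predict behavior in small systems with independent dropouts.
- *Objective:* We measure aggregation error under a hard limit on cohort size. We make no claim about the final training loss or about batteries that run out.
- *Computation:* Algorithm 1 keeps a weight for each cohort. It establishes the optimal exponent but does not run in polynomial time.

## VIII. Conclusion

This paper examined whether the square-root guarantee for counting completed updates extends to the over-the-air aggregation error. With correlated dropouts, it does not, even when batteries are sufficient and power scaling is constant. At horizons between polynomial and exponential in the number of clients, the optimal regret exponent is $2/3$ for selection ratios $1/2\le r<1$ and $(2-2r)/(2-r)$ for $r<1/2$. Random sampling of clients during exploration attains this exponent, and the coded construction shows that no adaptive rule improves it.

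## References

[1] F. Shi, W. Lin, X. Wang, K. Li, and A. Y. Zomaya, "The analysis and optimization of volatile clients in over-the-air federated learning," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3427709.

[2] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[3] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[4] T. Huang, W. Lin, L. Shen, K. Li, and A. Y. Zomaya, "Stochastic client selection for federated learning with volatile clients," *IEEE Internet Things J.*, vol. 9, no. 20, 2022.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, 2014.

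[7] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," 2026, *arXiv:2604.16090*.

[8] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. Conf. Learn. Theory*, 2016.

[9] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," in *Proc. Int. Conf. Mach. Learn.*, 2021, *arXiv:2101.01301*.

[10] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," in *Proc. Innov. Theor. Comput. Sci.*, 2012.

[11] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2013.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. Conf. Learn. Theory*, 2017, *arXiv:1702.05574*.

[13] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory Comput.*, vol. 16, 2020.

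[14] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, no. 3, 2006.

[15] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," in *Proc. Conf. Learn. Theory*, 2022.

[16] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability—towards tight results," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[17] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.
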